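# Convergence times in a departure time choice problem with atomic users

Claude

*Autonomous unpublished manuscript*

## Abstract

This study analyses how long day-to-day adjustment takes to reach equilibrium in the single-bottleneck departure time choice game with $P$ atomic users. For identical users, better responses to forecasted costs are known to converge almost surely. We prove that, with the classical piecewise linear schedule delay and a fine time grid, they need time exponential in $P$ whenever a fixed fraction of the users starts off the equilibrium times. With actual costs, an exponential bound holds for every rule that samples users and times uniformly and accepts each gain above a small threshold with at least a fixed probability. This remains true when the target is any $\epsilon$-Nash equilibrium with $\epsilon$ a fixed multiple of the headway.

We then show that local adjustment removes the obstacle. Total schedule delay is a potential of the game, up to a few headways and an error that users can reduce by observing the vehicle behind them. Frequent adjustments of this kind, combined with occasional better responses, reach an $\epsilon$-Nash equilibrium from every initial state. For fixed total demand, and a grid and response rate chosen to match $\epsilon$, the expected number of rounds is $O(P^2/\epsilon^2)$, for $\epsilon$ down to a constant number of headways. This upper bound allows heterogeneous, non-convex schedule delay costs that share a curvature bound and penalise the ends of the period.

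## 1. Introduction

### 1.1. Background and purpose

An equilibrium predicts traffic only if travellers can reach it within a reasonable time. For the departure time choice (DTC) problem of Vickrey (1969), it has long been unclear whether they reach it at all, because the standard day-to-day dynamics fail to converge (Iryo, 2008, 2019; Guo et al., 2018).

Satsukawa et al. (2024) obtained a positive answer by treating identical commuters as atomic players. They proved that this *DTC game* is weakly acyclic: from every state, some sequence of better responses to forecasted costs leads to equilibrium. Random better responses therefore converge almost surely, but the argument gives no useful bound on the time required. The authors expected this basic dynamics to converge with difficulty. They designed another dynamics, which fixes users one after another and uses global information to adjust the first departure. They left decentralised rules and heterogeneous users for future research.

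This study asks how the convergence time grows with the number of users, and which behaviour determines the answer. It makes three contributions.

First, we prove exponential lower bounds for identical users with the classical schedule delay cost on a fine grid. Theorem 1 covers the basic dynamics of Satsukawa et al. (2024). Theorem 2 covers a broad class of uniformly sampled responses to actual costs, at a tolerance of any fixed number of headways. Proposition 1 shows that best responses from a bunched initial state stay a fixed distance from equilibrium for exponentially long.

Second, we show that the game is close to a potential game whenever neighbouring vehicles are suitably spaced (Proposition 2). A profitable change of departure time then lowers the total schedule delay of all users by nearly the mover's gain, or more.

Third, we construct a decentralised dynamics that maintains this spacing, and prove that it reaches an $\epsilon$-Nash equilibrium in polynomial expected time (Theorem 3). No user is fixed, and no user needs to know another's preferences or the equilibrium rush hour. The last two results hold for heterogeneous users under the regularity conditions of Assumption 2.

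Section 2 defines the game. Section 3 presents the lower bounds, Section 4 the upper bound and Section 5 the conclusions. Detailed proofs are in the appendices.

### 1.2. Literature review

Most stability analyses of DTC problems use fluid models. Iryo (2008, 2019) and Guo et al. (2018) showed the failure of several standard dynamics, and Lamotte and Geroliminis (2021) related it to a lack of monotonicity. Jin (2020, 2021) constructed stable dynamics for identical users. In the first, users also choose arrival times; in the second, they shift locally within the equilibrium rush hour. For a one-parameter family of heterogeneous users, Bar-Gera et al. (2026) proved the instability of order-preserving dynamics driven by local *pressure*, a term that we borrow. Guo et al. (2023) obtained convergence to the system optimum with heterogeneous users by means of tolls. We know of no earlier bound on the convergence time of the atomic game.

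Several ideas used here have precedents. Iryo and Yoshii (2007) showed that equilibrium minimises total schedule delay, with queueing delays as dual prices. Jin (2018) used this objective as a Lyapunov function for his arrival time dynamics. Sandholm (2002) used the pricing of externalities to turn a social objective into a potential. Our spacing rule resembles balanced bidding in position auctions (Cary et al., 2007). Exponentially slow random better responses in a weakly acyclic game are known for two-sided matching (Ackermann et al., 2011). The cycle in Proposition 1 is an analogue of the Edgeworth price cycle (see Maskin and Tirole, 1988).

## 2. DTC game and its basic properties

### 2.1. Formulation

We use the game of Satsukawa et al. (2024), allowing schedule delay costs to differ between users. A total of $P$ users pass through a bottleneck with minimum headway $h$, which is the user size divided by the capacity. They choose distinct departure times from the grid $\mathcal G=\Delta\mathbb Z\cap[-S,S]$, which has $M$ points. Both $h$ and $S$ are multiples of $\Delta$, and $Ph\le S$.

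In a time profile $\mathbf s$ we index users by order of departure, $s_1<\dots<s_P$. The arrival time, queueing delay and trip cost of user $k$ are

$$d_k=\max\{d_{k-1}+h,\ s_k\},\qquad q_k=d_k-s_k,\qquad C_k=q_k+V_k(d_k),\tag{2.1}$$

with $d_0=-\infty$. Each schedule delay cost $V_k$ belongs to its user and is measured in units of that user's queueing time. Its slopes lie in $[-\beta,\gamma]$, where $0<\beta<1$ and $\gamma>0$. All arrival times lie in $[-S,2S]$. We put $q_{P+1}=0$ and $x^\pm=\max\{\pm x,0\}$.

A *move* takes one user to a free grid point, and its *gain* is the resulting decrease in that user's actual cost. A profile is an *$\epsilon$-Nash equilibrium* if no move has a gain above $\epsilon$.

### 2.2. Effect of a single move

A move consists of a removal followed by an insertion. By causality, neither operation affects users who depart earlier.

**Lemma 1.**

(a) If user $k$ is removed, each user $i>k$ arrives earlier by $r_i=\min\{h,q_{k+1},\dots,q_i\}$.

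(b) If a user is inserted, each later user $i$ arrives later by some $e_i\in[0,h]$, which is non-increasing in $i$. If $i$ was queueing before the insertion, then $e_i=h$ when $i$ directly follows the new user, and $e_i=e_{i-1}$ otherwise.

**Proof.** (a) Equation (2.1) gives $r_{k+1}=\min\{d_{k+1}-d_{k-1}-h,\ q_{k+1}\}$. The first entry is at least $h$. It equals $h$ if $q_k$ and $q_{k+1}$ are both positive, and otherwise $q_{k+1}<h$. For later users, (2.1) gives $r_i=\min\{r_{i-1},q_i\}$.

(b) The new user arrives no later than the old arrival time of the follower, with equality if the follower was queueing. Induction on (2.1) completes the proof. ∎

Let $D(t)$ be the arrival time of an extra vehicle that departs at a real time $t$, behind exactly the users with $s_k<t$. Then $D$ is non-decreasing and $D(s_k)=d_k$. Lemma 1, applied to the extra vehicle, shows that **one move changes $D(t)$ by at most $h$**.

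## 3. Exponential convergence time of myopic responses

This section considers the classical problem, with a fixed demand divided among a growing number of users.

**Assumption 1.** All users have $V(d)=\beta d^-+\gamma d^+$. The parameters $\beta$, $\gamma$ and $S\ge2$ are fixed, $Ph=1$, and $\Delta\le h/P$.

Put

$$\rho=(P-1)h\frac{\beta\gamma}{\beta+\gamma},\qquad t^-=-\frac\rho\beta .$$

In the equilibrium $\mathbf s^e$ of Satsukawa et al. (2024), user $k$ arrives at $t^-+(k-1)h$, queues for $h\min\{\beta(k-1),\gamma(P-k)\}$ and pays $\rho$. Consecutive departures are at least $(1-\beta)h$ apart. In every profile the arrivals span at least $(P-1)h$, so some user pays at least $\rho$.

### 3.1. Better responses with forecasted costs

In the *basic dynamics*, a user $p$ and a time $t\in\mathcal G$ are drawn uniformly and independently on each day. The user moves if and only if $t$ is free and its forecasted cost $\hat C(t)$ is below $C_p$. We need only two properties of the forecast of Satsukawa et al. (2024). It is the same for all users. Between two consecutive users who arrive $h$ apart, it interpolates their costs linearly.

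**Theorem 1.** Let Assumption 1 hold, with the times of $\mathbf s^e$ on the grid. For every $\delta_0>0$ there is $c>0$ such that the following holds for all large $P$. If at least $\delta_0P$ users initially depart at times not used in $\mathbf s^e$, then the basic dynamics reaches $\mathbf s^e$ within $e^{cP}$ days with probability at most $e^{-cP}$.

**Proof.** The outline is as follows. Near $\mathbf s^e$, a move rarely reduces the number of misplaced users. Unless nearly all users pay exactly the same cost, it very probably increases that number. If they do pay the same cost, a move destroys this equality with probability bounded away from zero. The process therefore drifts away from equilibrium. See Appendix A for the details. ∎

### 3.2. Better responses with actual costs

The slow convergence is not peculiar to forecasts or to a single target profile.

**Definition 1.** A dynamics is *$\lambda$-responsive* if it has the following form. On each day a pair $(p,t)$ is drawn uniformly, independently of the past, and user $p$ either stays or moves to $t$. If $t$ is free and the gain exceeds $(1-\beta)h/5$, the move is made with conditional probability at least $\lambda$. In all other respects the decision is arbitrary and may depend on the entire history.

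Ordinary better response dynamics with actual costs is $1$-responsive.

**Theorem 2.** Let Assumption 1 hold. For all $K,\lambda,\delta_0>0$ there is $c>0$ such that the following holds for all large $P$. For every $\lambda$-responsive dynamics, every initial profile and every day $\tau\ge\delta_0P$,

$$\Pr[\mathbf s^\tau\text{ is a }Kh\text{-Nash equilibrium}]\le e^{-cP}.$$

**Proof.** The outline is as follows. In a $Kh$-Nash equilibrium, the number of departures in any interval in the middle of the early period is determined up to a constant. We identify order $P$ small sites at which this count can be broken, either by repeated entries or by repeated exits. When these occur from back to front, causality prevents one from discouraging the next. At each site, entry or exit is profitable whatever happens elsewhere. Hence some site is broken, except with exponentially small probability. See Appendix B for the details. ∎

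Suppose that the initial profile is more than $\delta_0P$ moves from every $Kh$-Nash equilibrium. By a union bound, it reaches one within $e^{cP/2}$ days with probability at most $e^{-cP/2}$. Under uniform sampling, fast convergence at this accuracy thus requires that some profitable moves are almost always refused, as they are when users are fixed.

### 3.3. Best responses with an indifference band

In the *$\epsilon$-best response dynamics*, one user is drawn uniformly on each day. If that user can gain more than $\epsilon$, he or she moves to a best departure time.

**Proposition 1.** Let Assumption 1 hold with $\Delta\le h/P^3$, and put $c=\frac{\gamma}{3(\beta+\gamma)}\min\{\beta,\gamma,1-\beta\}$. Let $P$ be large and $h\le\epsilon\le c$. Suppose that the users initially occupy the $P$ consecutive grid points ending at $0$. Then, with probability at least $1-Pe^{-P/2}$, some user can gain more than $c$ on each of the first $e^{P/2}$ days.

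**Proof.** See Appendix C. ∎

## 4. Polynomial convergence time with local adjustment

We now drop Assumption 1 and allow heterogeneous users.

**Assumption 2.** The right derivatives $V_p'\in[-\beta,\gamma]$ exist and satisfy the following conditions for all users $p$.

(i) For a common non-decreasing function $\Lambda:\mathbb R\to[0,\nu]$, we have $|V_p'(y)-V_p'(x)|\le\Lambda(y)-\Lambda(x)$ whenever $x<y$.

(ii) $V_p'\le0$ before $-S+Ph$, and $V_p'\ge\gamma_0>0$ after $S-Ph$.

Condition (ii) says that the period is long enough. Condition (i) holds with $\nu=n(\beta+\gamma)$ for piecewise linear costs with individual slopes and $n$ different desired arrival times. It also covers smooth costs with a common bound on $|V_p''|$ over the range of possible arrivals. These may have arbitrary individual desired times and need not be convex.

In this section and Appendix D, $c$ denotes positive constants that depend only on $\beta,\gamma,\gamma_0,\nu$.

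### 4.1. Pressure and an approximate potential

Let $b_k(d)=V_k(d+h)-V_k(d)$. The *pressure* on user $k$ is

$$\pi_k=q_k-q_{k+1}-b_k(d_k).\tag{4.1}$$

This is the user's current cost minus the cost of arriving one headway later with the follower's queueing delay. It is positive when the next position looks cheaper. Since $q_{k+1}=(q_k+h-s_{k+1}+s_k)^+$ for $k<P$, we have

$$\pi_k\ge-(1+\gamma)h,\qquad\text{and}\qquad s_{k+1}=s_k+\Delta\ \Rightarrow\ \pi_k\le\Delta-(1-\beta)h.\tag{4.2}$$

Define the *imbalance* $R$ and the *total schedule delay* $W$, averaged over one headway, by

$$R=\sum_k\pi_k^-+\sum_{k:\,q_k>0}\pi_k^+,\qquad W=\sum_kU_k(d_k),\qquad U_k(d)=\frac\Delta h\sum_{i=1}^{h/\Delta}V_k(d+i\Delta).$$

The averaging gives the exact identity

$$U_k(d)-U_k(d-\Delta)=(\Delta/h)\,b_k(d).\tag{4.3}$$

**Proposition 2.** Under Assumption 2, if a move with gain $u$ takes any profile $\mathbf s$ to $\mathbf s'$, then

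$$W(\mathbf s')-W(\mathbf s)\le-u+R(\mathbf s)+(2+\beta+2\gamma+2\nu)h.$$

**Proof.** See Appendix D.1. ∎

The reason is visible in (4.1). If the pressures vanish, then $q_k=b_k+b_{k+1}+\cdots$, summed to the end of the queue. A newcomer's queueing delay therefore equals the schedule delay imposed on those who are pushed back, and acts as a marginal cost toll. This holds even when the users are in the wrong order and far from equilibrium.

### 4.2. Better response dynamics with local adjustment

Call user $k$ a *leader* if the bottleneck is idle before that user, that is, if $d_k>d_{k-1}+h$. Each round has three steps.

**Step 1 (spacing).** Users adjust in order of departure.

- While $\pi_k\ge\Delta$, $q_k>0$ and $s_k<S$, user $k$ departs one grid point later.
- While $\pi_k\le-\Delta$, user $k$ is not a leader and the preceding grid point is free, user $k$ departs one grid point earlier.

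**Step 2 (leaders).** Every leader who now has $\pi_k\le-\Delta$ and $s_k>-S$ departs one grid point earlier.

**Step 3 (better response).** With probability $\kappa$, one user is drawn uniformly. If that user has moves with a gain above $\epsilon$, he or she makes any one of them.

By (4.2), a later departure in Step 1 is never blocked by the follower. Step 1 changes neither the order nor any arrival time. Steps 1 and 2 use only the user's own preferences and the positions and delays of the adjacent vehicles.

**Theorem 3.** Under Assumption 2 there are constants $c_1,c_2$, depending only on $\beta,\gamma,\gamma_0,\nu$, with the following property. Suppose that

$$c_1\Big(h+\frac{S\Delta}h\Big)\le\epsilon\le S,\qquad 0<\kappa\le\frac{\Delta}{c_1h}.$$

Then, from every initial profile, the dynamics almost surely comes to rest at an $\epsilon$-Nash equilibrium. The total number $J$ of better responses and the number $T$ of rounds before rest satisfy

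$$\mathbb E J\le c_2\frac{PS}\epsilon,\qquad \mathbb E T\le c_2\frac{PS^2}{\kappa h\epsilon}.$$

**Proof.** For large $c_1$, the hypotheses imply $4\Delta\le(1-\beta)h$.

A *block* consists of a user with zero queueing delay and all immediately following users with positive delay. Every leader starts a block. In Step 2, all users in the block of a moving leader arrive $\Delta$ earlier, and no other arrival time changes.

For a given round, let $X$ be the total distance moved in Step 1. Let $Y$ be $\Delta$ times the number of users in the blocks moved in Step 2, and put $A=X+Y$. Let $N$ be the sum of $\pi_k^-$ over those blocks, evaluated between Steps 1 and 2. Put $\theta=\gamma_0/(1+\gamma)$.

We use two lemmas, proved in Appendices D.2 and D.3. The first shows that a large imbalance forces either much adjustment or a decrease in $W$.

**Lemma 2.** Steps 1 and 2 increase $W$ by at most $(\Delta/h)(A-\theta N)$. After them, $R\le c(P\Delta+A+N)$.

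The second shows that each better response causes only a bounded amount of adjustment.

**Lemma 3.** If $J_n$ better responses occur in the first $n$ rounds, then $\sum_{\tau\le n}A_\tau\le cS(P+J_n)$.

Let $f$ be the fraction of users who can gain more than $\epsilon$ just before Step 3. A better response then occurs with probability $\kappa f$. By Proposition 2 and Lemma 2, the conditional expected change in $W$ over the round is at most

$$\frac\Delta h(A-\theta N)+\kappa f\,(-\epsilon+ch+cP\Delta)+c\kappa(A+N).$$

Recall that $P\Delta\le S\Delta/h$. For large $c_1$ we thus have $ch+cP\Delta\le\epsilon/2$ and $c\kappa\le\theta\Delta/h$. The expected change is then at most $2(\Delta/h)A-\kappa f\epsilon/2$.

The range of $W$ is at most $cPS$. Summing over $n$ rounds and applying Lemma 3 gives

$$\frac\epsilon2\,\mathbb EJ_n\le cPS+c\,\frac{S\Delta}h\,(P+\mathbb EJ_n).$$

For large $c_1$, the coefficient of $\mathbb EJ_n$ on the right is at most $\epsilon/4$. Hence $\mathbb EJ_n\le cPS/\epsilon$ for every $n$, which proves the bound on $\mathbb EJ$.

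A round with $A=0$ and $f=0$ starts at an $\epsilon$-Nash equilibrium that no step changes. Every other round has $A\ge\Delta$ or $f\ge1/P$. Since $\mathbb E\sum_\tau f_\tau=\mathbb EJ/\kappa$,

$$\mathbb ET\le\frac{cS(P+\mathbb EJ)}\Delta+\frac{P\,\mathbb EJ}\kappa .$$

The stated bound follows from $\epsilon\le S$, $\kappa h\le\Delta$ and $P\le S/h$. In particular, $T$ is almost surely finite. ∎

For fixed demand $Ph=1$ and fixed $S$, choose $\Delta/h$ and $\kappa$ of order $\epsilon$. Then

$$\mathbb ET=O(P^2/\epsilon^2),$$

and the average user makes $O(1/\epsilon)$ better responses in expectation, whatever the population size. At a tolerance of a sufficiently large constant number of headways, the bound is $O(P^4)$. A round contains at most $2P+1$ individual revisions, so the time remains polynomial if each revision counts as a day.

### 4.3. Discussion about slow and fast dynamics

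Proposition 1 and Theorem 3 isolate the role of local adjustment. Take identical users, $\Delta=h/P^3$, a small fixed $\epsilon$, and best responses in Step 3. From the bunched start, Step 3 alone needs exponential time. With Steps 1 and 2 and $\kappa$ of order $P^{-3}$, the same responses converge in $O(P^5)$ expected rounds from every start.

Causality explains the difference. A user who enters a cheap time does not raise the cost immediately before it, so the signal that prompted the move survives. A spacing adjustment removes the pressure that prompted it and passes that pressure to the vehicle ahead, without increasing its size.

Two qualifications are needed. First, an earlier departure in Step 1 follows the local slope of the cost but lengthens the user's own wait, so it is not a better response in actual cost. Second, Theorem 3 does not conflict with the instability theorem of Bar-Gera et al. (2026): Step 3 changes the order of users, and the limit is an approximate equilibrium.

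## 5. Conclusion

In the classical DTC game, the almost sure convergence of better responses conceals an exponential waiting time. Frequent local spacing, slow movement of queue leaders and occasional better responses give polynomial convergence, also for heterogeneous users satisfying Assumption 2. Spacing makes queueing delay act as a marginal cost toll, so that selfish moves lower total schedule delay.

Three questions remain open. Theorem 2 does not cover random better responses whose indifference band is as wide as the equilibrium tolerance. The constants in Theorem 3 are not uniform for piecewise linear costs with unboundedly many desired arrival times. Finally, we have not shown that its polynomial exponents are optimal.

## Appendix A. Proof of Theorem 1

Call a user *misplaced* if his or her departure time is not used in $\mathbf s^e$, and let $H$ be the number of misplaced users. Put $\eta=1/200$ and $\sigma=(1-\beta)/(3S)$. We take $\delta\in(0,\delta_0]$ small and then $P$ large. Implied constants do not depend on $\delta$.

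### A.1. Profiles near equilibrium

Consider a profile with $H\le\delta P$. The *core* is the interval between the equilibrium times of ranks $\lceil\eta P/20\rceil$ and $P-\lceil\eta P/20\rceil$. In $\mathbf s^e$, the delay $D(t)-t$ is bounded below on the core by a positive constant. Our profile is $H$ moves from $\mathbf s^e$. For small $\delta$, every user in the core therefore queues for more than $2h$.

A gap between consecutive users is *regular* if its ends are consecutive equilibrium times in the core. At most $3H$ equilibrium gaps have been disturbed, so all but $\eta P/4$ users are left ends of regular gaps. Each regular gap contains at least $(1-\beta)h/\Delta-1\ge\sigma M/P$ free times, and the forecast there is the linear interpolation.

Let $C^*$ be the $\lceil3P/4\rceil$th smallest trip cost. At least $P/4$ users pay at least $C^*$, and at most $P/4$ pay more. Hence at least $0.49P$ regular gaps have cost at most $C^*$ at both ends. Call these gaps *low*.

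Let $\mathcal A$ be the set of pairs $(p,t)$ that would be accepted, and suppose that it is non-empty. Conditional on a move, the pair is uniform on $\mathcal A$. We have $\mathcal A=\mathcal A_1\cup\mathcal A_2$, where $\mathcal A_1$ contains the accepted pairs with $C_p>C^*$ and $\mathcal A_2$ those with $\hat C(t)<C^*$. A user occurring in $\mathcal A_1$ accepts every time in every low gap, hence at least $\sigma M/3$ times. A time occurring in $\mathcal A_2$ is accepted by at least $P/4$ users.

Call a profile *flat* if more than $(1-\eta)P$ users pay the same cost. The following probabilities are conditional on a move.

**Claim 1.** $H$ decreases with probability $O(\delta)$.

A decrease requires one of the $H$ misplaced users and one of the $H$ vacant equilibrium times. Such pairs form a fraction at most $3H/(\sigma M)$ of $\mathcal A_1$ and at most $4H/P$ of $\mathcal A_2$. Since $M\ge P$, the claim follows.

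**Claim 2.** If the profile is not flat, $H$ increases with probability $1-O(\delta)$.

If at least $\eta P/4$ users pay more than $C^*$, then $|\mathcal A|\ge\eta\sigma PM/12$. Otherwise at least $3\eta P/4$ users pay less than $C^*$. At least $\eta P/4$ of them are left ends of low gaps, inside which $\hat C<C^*$. In both cases $|\mathcal A|\ge\eta\sigma PM/16$. At most $HM+PH$ accepted pairs involve a misplaced user or an equilibrium time, and every other accepted pair increases $H$.

**Claim 3.** If the profile is flat, the next profile is not flat with probability at least $\sigma/20$.

A move has two endpoints, $s_p$ and $t$. For either endpoint, consider the $n=\lceil3\eta P\rceil$ users immediately before it and the $n$ users immediately after it. Call the endpoint *isolated* if these $2n$ users exist and satisfy three conditions:

- they depart in the core;
- their range of departure times does not contain the other endpoint;
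- they all arrive before $-h$, or all arrive after $h$.

Suppose that an endpoint is isolated. By Lemma 1, the arrival times change by a common amount within each of the two groups, and the two amounts differ by $h$. No arrival crosses $0$, so the two cost changes also differ. Each group contains at least $2\eta P$ users who paid the common cost before the move. The new profile is therefore not flat.

When one endpoint is given, the other fails to be isolated for at most $6n+\eta P/4+O(1)\le P/10$ users or gaps. Thus a fraction at least $\sigma/3$ of $\mathcal A_1$, and at least $1/10$ of $\mathcal A_2$, has an isolated endpoint. One of these sets contains at least half of $\mathcal A$, which proves the claim.

### A.2. Drift away from equilibrium

Put $F=H$ at flat profiles and $F=H+\frac12$ at all others. By the three claims, for small $\delta$, a move from a profile with $H\le\delta P$ increases $F$ by at least $\sigma/80$ in expectation. Its increments are bounded by $3/2$. Hence, for a constant $\zeta>0$, the process $e^{-\zeta F}$ is a supermartingale as long as $H\le\delta P$.

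By optional stopping, from $H=\lfloor\delta P\rfloor$ the probability of reaching $H=0$ before $H>\delta P$ is at most $e^{-\zeta(\delta P-1)}$. Since $H$ changes by at most one per day, every path to $\mathbf s^e$ contains such a passage. A union bound over its starting day proves the theorem with $c=\zeta\delta/3$. ∎

## Appendix B. Proof of Theorem 2

Put $a=(1-\beta)h$ and $\rho_0=\beta\gamma/(\beta+\gamma)$. The function $g(d)=d+V(d)$ is increasing, and the cost of an extra vehicle is $\Gamma(t)=g(D(t))-t$. Thus $\Gamma(s_k)=C_k$, and

$$\Gamma(t')\le\Gamma(t)+t-t'\qquad(t'\le t).\tag{B.1}$$

Let $I$ be the middle third of $(-\rho_0/\beta,-\rho_0)$, and let $n[t,t')$ count the departures in $[t,t')$. Constants in this appendix do not depend on $P$ or $\Delta$.

### B.1. Structure of approximate equilibria

**Lemma 4.** There are a constant $x_0>0$ and an integer $K_1$ such that, for large $P$, every $Kh$-Nash equilibrium satisfies the following for all $t<t'$ in $I$:

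$$t+2x_0\le D(t)\le-2x_0,\qquad |n[t,t')-(t'-t)/a|\le K_1.$$

**Proof.** Let $\bar C\ge\rho$ be the highest trip cost. For $t\in[-S+h,S]$, the interval $[t-h,t]$ contains at least $P$ grid points. One of them, $t'$, is available to a user who pays $\bar C$, and costs that user at most $\Gamma(t')$. By (B.1),

$$\Gamma(t)\ge\bar C-(K+1)h.$$

Hence $D(t)>t$ at every such $t$ with $V(t)<\bar C-(K+1)h$. The set where $D(t)>t$ is covered by the intervals $[d_k,d_k+h)$, whose total length is $1$. Since $\{V\le\rho_0\}$ has length $1$, we obtain $\bar C\le\rho_0+(K+1)h$. Therefore $\bar C=\rho_0+O(h)$.

It follows that $D(t)>t$ on $I$. There $D(t)=d_k+h$ for a user with $s_k<t$, so $\Gamma(t)\le\bar C+(1+\gamma)h$. Consequently $g(D(t))=t+\rho_0+O(h)<0$, which gives

$$D(t)=\frac{t+\rho_0}{1-\beta}+O(h)\qquad(t\in I).$$

This proves the first assertion. Since the queue never empties in $I$, we have $D(t')-D(t)=h\,n[t,t')$, which proves the second. ∎

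### B.2. Construction of sites

Take a small $\delta\le\delta_0$, put $n=\lfloor\delta P\rfloor$, and condition on the history up to day $\tau-n$. If the profile on that day is more than $n$ moves from every $Kh$-Nash equilibrium, there is nothing to prove. Otherwise fix such an equilibrium $\mathbf s^*$ within $n$ moves.

Every profile from that day to day $\tau$ is within $2n$ moves of $\mathbf s^*$. For small $\delta$, it therefore satisfies $t+x_0\le D(t)\le-x_0$ on $I$. This has two consequences. First,

$$\Gamma(t')-\Gamma(t)=a\,n[t,t')-(t'-t)\qquad(t<t'\text{ in }I).\tag{B.2}$$

Second, by Lemma 1, a user who moves from $s\in I$ to $t\in I$ pays $\Gamma(t)$ if $t<s$, and $\Gamma(t)-a$ if $t>s$.

Put $L=2K_1+1$ and $\omega=a/100$. In $\mathbf s^*$, the costs of users in $I$ differ by at most $K_1a$. Among any $(100K_1+2)L$ consecutive users in $I$, there is thus a run $j,\dots,j+L-1$ with

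$$C_i^*\ge C_j^*-\omega\qquad(j\le i<j+L).$$

Indeed, start with the first user and pass to a violating $i$ whenever there is one. Each passage lowers the cost by more than $\omega$, so there are at most $100K_1$ passages.

For such a run, call $[s_j^*-\omega,\ s^*_{j+L-1}]$ a *site*. It has length $O(h)$ and contains $O(1)$ users. The right half of $I$ contains at least $a_1P$ disjoint sites, where $a_1>0$ does not depend on $\delta$. Discard the at most $2n$ sites in which the profile of day $\tau-n$ differs from $\mathbf s^*$. For small $\delta$, at least $a_1P/2$ remain.

Divide $[s_j^*-\omega,s_j^*)$ into $L$ equal cells. The site makes *progress* through either of the following moves.

- **Entry.** A user from the left half of $I$ moves into the latest cell not yet used for an entry.
- **Exit.** The last remaining member of the run moves to the left half of $I$.

A site is *complete* after $L$ entries or $L$ exits. It is *spoiled* if any other move starts or ends in it, including any move after completion. A complete, unspoiled site contains an interval whose count differs from that in $\mathbf s^*$ by $L>2K_1$. By Lemma 4, the profile is then not a $Kh$-Nash equilibrium.

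### B.3. Probability of progress

Consider a site that is neither complete nor spoiled. Let $y$ be $C_j^*$ plus the current change in $\Gamma(s_j^*-\omega)$ relative to $\mathbf s^*$.

All previous entries and exits of the site lie after its next entry cell. By (B.1) and (B.2), $\Gamma\le y+\omega$ on that cell. Within the site, only entries have occurred before the next user to exit. That user therefore pays at least $y-\omega$.

For small $\delta$, order $P$ users remain at their $\mathbf s^*$ times in the left half of $I$, at a distance of at least $a$ from its left end. One of two cases applies to them.

1. At least half pay $y-a/2$ or more. Each of these gains at least $a/2-\omega>a/5$ by moving to a free time in the entry cell. The cell contains order $M/P$ free times.
2. At least half pay less than $y-a/2$. By (B.1), $\Gamma<y-a/4$ on the interval of length $a/4$ before each of them. These intervals have bounded overlap by Lemma 4, so they contain order $M$ free times. The next user to exit gains more than $a/4-\omega>a/5$ at each of these times.

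In both cases, the conditional probability of progress on the next day is at least $a_2/P$, for a constant $a_2>0$. An unspoiled site contains $O(1)$ users and $O(M/P)$ grid points. It is therefore spoiled on the next day with probability at most $a_3/P$, for a constant $a_3$.

### B.4. Concentration

The *stage* $z$ of a site is its number of progress moves, reset to $2L$ on completion. When $l$ days remain before day $\tau$, give a spoiled site weight $0$, and give any other site weight

$$(1-a_3/P)^l\,\phi_l(z),\qquad \phi_l(z)=\Pr[\mathrm{Bin}(l,a_2/P)\ge2L-z].$$

For an unspoiled site, the expected weight on the next day, divided by $(1-a_3/P)^{l-1}$, is at least

$$\Big(1-\frac{a_3}P\Big)\phi_{l-1}(z)+\frac{a_2}P\big(\phi_{l-1}(z+1)-\phi_{l-1}(z)\big)\ \ge\ \Big(1-\frac{a_3}P\Big)\phi_l(z).$$

The total weight is therefore a submartingale. It starts above a positive constant times $P$, because $n/P\to\delta$. Its increments are bounded: a move touches at most two sites, and each other weight changes by $O(1/P)$. On day $\tau$ it equals the number of complete, unspoiled sites. By the Azuma–Hoeffding inequality, this number is zero with probability at most $e^{-cP}$. ∎

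## Appendix C. Proof of Proposition 1

Put $w=P^2$, $a=(1-\beta)h$ and $\varphi=\gamma/(\beta+\gamma)$. With probability at least $1-Pe^{-P/2}$, every user is drawn in every window of $w$ days within the horizon. We argue deterministically on this event.

Write $x\approx y$ for $|x-y|=O(w\Delta)$. Such errors are $O(h/P)$ and hence negligible relative to $h$. We show that, from any profile contained in $[-6w\Delta,0]$, the process passes through three phases and returns to another such profile.

**Phase 1: the platoon advances.** Suppose that all departure times are $\approx s_1$. A user of rank $k$ gains at least $(k-1)a-O(w\Delta)$ by moving to the front, at $s_1-\Delta$. For $k>P/2$ this exceeds $c$. Times inside the platoon are worse than the front. The best time behind it is $\approx s_1+(P-1)h$, and the front is cheaper than this until $s_1\approx t^-$. The first user can gain only $O(w\Delta)$ and does not move. Every move therefore goes to the front until $s_1\approx t^-$.

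Within any $w$ days of this phase, all users of rank above $P/2$ move. Anyone who has not moved then has rank above $P/2$ and moves within another $w$ days. By induction, the width of the platoon stays at most $8w\Delta$, which justifies the supposition. The phase ends with the first move to the rear, at which point $s_1\approx t^-$.

**Phase 2: the platoon loses users.** Let $n$ be the number of users left in the platoon, and put $T_n=t^-+nh$. The other users form a second group, whose first departure time we denote by $z$. We show inductively that $z\approx T_n^+$. This holds initially, with $n=P-1$.

The first member of the second group can gain only $O(w\Delta)$ and does not move. For any other mover, let $n'\le P-2$ be the size of the platoon without that user. Let $T^*\approx T_{n'}$ be the time one headway after its last arrival. Up to $O(w\Delta)$, the mover's options cost:

- at least $\rho\ge\gamma T_{n'}^++\gamma h$, ahead of or inside the platoon;
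- $\gamma T_{n'}^+$, at the best time between the two groups;
- at least $\gamma T_n^++\gamma h$, behind the first member of the second group.

The mover therefore takes the best time between the groups, and $z$ becomes $\min\{(T^*)^+,z-\Delta\}$.

While $T_n\ge-h/2$, we have $n\ge\varphi P-2$, so the last member of the platoon can gain more than $c$ by moving to its front. Some member thus leaves in every $w$ days. While $T_n\ge h$, each such departure resets $z$ to $(T^*)^+$, so the errors do not accumulate. The phase ends when $T_n<-h/2$, which takes at most two further departures once $T_n<h$. At that point $-4w\Delta\le z\le0$.

**Phase 3: a new platoon forms.** For the next $2w$ days, the same comparison shows that every move goes to $z-\Delta$, at cost $\approx0$. At least $\varphi P-3$ users remain in the old platoon. They pay at least $\rho-O(w\Delta)$, so all of them move within $w$ days. Anyone who has not moved during this phase is then behind them and pays at least $\gamma\varphi-O(h)$. These users move within another $w$ days. All departure times now lie in $[-6w\Delta,0]$.

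In Phases 1 and 2, the last member of the platoon can gain more than $c$. In Phase 3, a user who pays at least $\rho$ can do so. ∎

## Appendix D. Proofs for Section 4

Put $B(d)=\int_d^{d+h}\Lambda(x)\,dx$. This function is non-decreasing, with values in $[0,\nu h]$. Assumption 2(i) and the spacing of arrivals give

$$|b_k(d')-b_k(d)|\le|B(d')-B(d)|,\qquad \sum_k\big(B(d_k+h)-B(d_k-h)\big)\le2\nu h.\tag{D.1}$$

We abbreviate $b_k(d_k)$ to $b_k$.

### D.1. Proof of Proposition 2

Indices refer to $\mathbf s$. Let user $k$ move to $t$, with new arrival time $d'$ and queueing delay $q'$. By Lemma 1, the arrival time of each $i\ne k$ changes by $e_i-r_i\in[-h,h]$, where $r_i=0$ for $i<k$ and $e_i=0$ for $s_i<t$. By (4.3) and (D.1), the sum of $U_i$ over these users increases by at most

$$\frac1h\sum_{i\ne k}(e_i-r_i)b_i+2\nu h.\tag{D.2}$$

We substitute $b_i=q_i-q_{i+1}-\pi_i$ and treat the two operations separately.

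*Removal.* Put $r_k=h$. The sequence $r_i$ drops only where $q_i<h$, and its total drop is at most $h$. Summation by parts gives

$$\sum_{i>k}r_i(q_i-q_{i+1})=hq_{k+1}-\sum_{i>k}(r_{i-1}-r_i)q_i\ \ge\ hq_{k+1}-h^2.$$

For $i>k$, we have $r_i=0$ whenever $q_i=0$. Moreover $q_{k+1}\ge q_k-\gamma h-\pi_k^+$, and the last term can be omitted if $q_k=0$. Hence

$$\frac1h\sum_{i>k}r_ib_i\ \ge\ q_k-(1+\gamma)h-\sum_{i:\,q_i>0}\pi_i^+.\tag{D.3}$$

*Insertion.* We show that

$$\frac1h\sum_{i\ne k}e_ib_i\ \le\ q'+h+\sum_i\pi_i^-.\tag{D.4}$$

This is trivial if no other user departs after $t$. Otherwise, let $j\ne k$ be the first such user. Since $t<s_j$, we have $q'\ge q_j-r_j$. For any non-increasing sequence $e_i\in[0,h]$, summation by parts gives $\sum_{i\ge j}e_i(q_i-q_{i+1})\le hq_j$.

If $j>k$, this applies directly, and $q_j\le q'+h$. If $j<k$, complete the sequence by putting $e_k=e_{k-1}$. The added term is at least $-h^2$, and now $q_j\le q'$. Both cases give (D.4).

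Finally, $U_k-V_k$ takes values in $[-\beta h,\gamma h]$. The mover's own term therefore increases by at most $V_k(d')-V_k(d_k)+(\beta+\gamma)h$. Combining this with (D.2)–(D.4) and $u=q_k+V_k(d_k)-q'-V_k(d')$ proves the proposition. ∎

### D.2. Proof of Lemma 2

Unless stated otherwise, all quantities are evaluated between Steps 1 and 2. Let $x_k$ be the signed displacement of user $k$ in Step 1, with $x_{P+1}=0$. Let $\hat\pi_k$ be the pressure immediately after that user's own adjustment. Then $\pi_k=\hat\pi_k+x_{k+1}$, and the stopping rule gives

$$\pi_k^+\le\Delta+|x_{k+1}|\qquad\text{if }q_k>0\text{ and }s_k<S.\tag{D.5}$$

Call a block *pressed* if it starts with a leader whose pressure is at most $-\Delta$. We claim that, outside pressed blocks,

$$\pi_k^-\le\Delta+|x_{k+1}|+c|x_k|.\tag{D.6}$$

For leaders, this holds by definition. For other users with $s_k>s_{k-1}+\Delta$, the stopping rule gives $\hat\pi_k>-\Delta$, which suffices.

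Otherwise, take the smallest $j<k$ such that users $j,\dots,k$ occupy consecutive grid points. They belong to one block, and (4.2) gives $\pi_j\le\Delta-(1-\beta)h\le-\Delta$. As the block is not pressed, $j$ is not a leader. The grid point before $j$ is free, so $\hat\pi_j>-\Delta$. Therefore

$$x_{j+1}=\pi_j-\hat\pi_j\le2\Delta-(1-\beta)h\le-(1-\beta)h/2.$$

The gaps between these users were at least $\Delta$ before Step 1 and now equal $\Delta$. Thus $x_k\le x_{j+1}$, and (D.6) follows from $\pi_k^-\le(1+\gamma)h$.

For a block $\mathcal B$, put

$$N_{\mathcal B}=\sum_{k\in\mathcal B}\pi_k^-,\qquad A_{\mathcal B}=\sum_{k\in\mathcal B}(\Delta+|x_{k+1}|).$$

Summing (4.1) gives $\sum_{\mathcal B}b_k=-\sum_{\mathcal B}\pi_k$. We use this identity in three situations.

1. If $\mathcal B$ is pressed and has no departure at $S$, then (D.5) gives $\sum_{\mathcal B}b_k\ge N_{\mathcal B}-A_{\mathcal B}$.
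2. If $\mathcal B$ has a departure at $S$, then all its arrivals are after $S-Ph$. Assumption 2(ii) and (4.2) give $\sum_{\mathcal B}b_k\ge\gamma_0h|\mathcal B|\ge\theta N_{\mathcal B}$. Its pressures thus have a negative sum, so $\pi_P^+\le N_{\mathcal B}$.
3. If $\mathcal B$ is pressed but does not move in Step 2, then it starts at $-S$. All its $b_k$ are non-positive, and case 1 gives $N_{\mathcal B}\le A_{\mathcal B}\le P\Delta+X$.

Step 1 leaves $W$ unchanged. By (4.3), Step 2 changes it by $-(\Delta/h)\sum b_k$, summed over the moved blocks. Their values $A_{\mathcal B}$ sum to at most $A$, so cases 1 and 2 prove the first assertion.

By (D.6) and case 3, $\sum_k\pi_k^-\le N+c(P\Delta+X)$. By (D.5) and case 2, $R\le2\sum_k\pi_k^-+P\Delta+X$. Step 2 changes each pressure by at most $(1+\beta+\gamma)\Delta$ and creates no new queueing user. This proves the second assertion. ∎

### D.3. Proof of Lemma 3

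Define

$$\Theta=\sum_k\big(k|\pi_k|+2d_k+PB(d_k)\big).$$

Using $|\pi_k|=\pi_k+2\pi_k^-$ and $\sum_kk(q_k-q_{k+1})=\sum_kq_k$, we can also write

$$\Theta=\sum_k\big(q_k+2d_k+PB(d_k)\big)+\sum_kk\,y_k,\qquad y_k=2\pi_k^--b_k.\tag{D.7}$$

Since $|y_k|\le ch$ and $q_k\le Ph\le S$, we have $|\Theta|\le cPS$. It suffices to show that Steps 1 and 2 lower $\Theta$ by at least $A$, and that a better response raises it by at most $cS$.

*Step 1.* One grid step by user $k$ lowers $|\pi_k|$ by exactly $\Delta$ and raises $|\pi_{k-1}|$ by at most $\Delta$. No other pressure and no arrival time changes. The weights are $k$ and $k-1$, so Step 1 lowers $\Theta$ by at least $X$.

*Step 2.* Consider a moved block $k,\dots,j$ with $n$ users, and first ignore the changes in $b$. If $j=k$, no pressure changes. If $j>k$, then $\pi_k\le-\Delta$ rises by $\Delta$, $\pi_j$ falls by $\Delta$, and the other pressures are unchanged. Thus $\sum_ii|\pi_i|$ rises by at most $(j-k)\Delta\le n\Delta$.

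By (D.1), the effect of the changes in $b$ is covered by the decrease in $P\sum_iB(d_i)$. Meanwhile $2\sum_id_i$ falls by $2n\Delta$. Hence Step 2 lowers $\Theta$ by at least $Y$.

*Step 3.* We use (D.7). In its first sum, the mover's term changes by at most $cS$. The other terms together change by at most $3Ph+2\nu Ph$, by Lemma 1 and (D.1).

In the second sum, the mover and the mover's old and new predecessors each contribute at most $cPh$. Every other user's rank changes by at most one, which contributes at most $cPh$ in total. These other users keep their followers. By the monotonicity of $r_i$ and $e_i$, the absolute changes in their differences $q_i-q_{i+1}$ sum to at most $2h$. By (D.1), the absolute changes in their $b_i$ sum to at most $2\nu h$. Their values $y_i$ therefore change by at most $ch$ in total, and each weight is at most $P$. Thus $\Theta$ rises by at most $cS$. ∎
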